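# Sharp limits on unweighted subsample estimation from $k$ information matrices under measurement constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When responses are expensive, the optimal subsampling probabilities for a reweighted estimator depend on the covariate distribution through one information matrix. Wang, Wang and Xiong (2022) showed that dropping the weights improves the estimator at small sampling fractions. We determine how much further one can go with probabilities built from $k$ successively computed weighted information matrices, the first being the Fisher information. The model is a correctly specified generalized linear model with $p$ parameters. The loss is the asymptotic total variance divided by that of the best design with the same sampling fraction $\rho$.

For rules that ignore the order and signs of the covariates, and $1\le k<p$, the minimax loss over all covariate distributions is $\{1+o(1)\}(D/\rho)^{1/(k+1)}$ as $\rho\to0$. Here $D$ is the largest product of $k$ positive integers with sum $p-1$. For $k\ge p$ the loss is bounded. For the same rules with $k<p$, the worst exponent on a fixed distribution with $2a$ moments is $1/(k+a)$. The exponent $1/(k+1)$ also holds for deterministic rules without symmetry, if $k<p$ and each matrix is known only up to a fixed, adversarial relative error.

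*Keywords*: Bounded Design; Generalized Linear Models; Leverage Scores; Minimax Lower Bound

*MSC2020*: Primary 62D05; secondary 62K05, 62J12

## 1 INTRODUCTION

In many large studies every covariate vector is on record, but only a small fraction of the responses can be measured. For generalized linear models (GLMs), Zhang, Ning and Ruppert (2021) found the response-free sampling probabilities that are optimal for the inverse probability weighted estimator. Wang, Wang and Xiong (2022), hereafter WWX, kept these probabilities and removed the weights, which reduces the subsampling variance. As their Remark 1 explains, the probabilities are optimal only when the estimation weights are forced to be their inverses. Further gains should therefore come from changing the probabilities too.

Removing the weights, however, makes the choice of probabilities harder. For the weighted estimator, the optimal probabilities are an explicit function of the Fisher information $\Phi$. For the unweighted estimator, they depend on the information matrix of the subsample that they themselves produce. It is natural to ask how good a formula in $\Phi$ can be, and how much each further matrix helps.

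In this paper we answer both questions for rules that treat the covariates symmetrically. With $\Phi$ alone and $p\ge2$, the minimax loss at sampling fraction $\rho$ is asymptotically $\sqrt{(p-1)/\rho}$. With $k<p$ matrices it has order $\rho^{-1/(k+1)}$, and we find the exact constant. With $p$ matrices it is bounded. Thus one matrix suffices to optimize the weighted estimator, whereas exactly $p$ are needed to come within a constant factor of the best unweighted one. We also give lower bounds on a fixed distribution with any prescribed number of moments, and for rules without symmetry that use approximate matrices.

Closed-form optimal probabilities for weighted estimators were developed by Wang, Zhu and Ma (2018) and Ai et al. (2021); see Imberg, Axelson-Fisk and Jonasson (2023) for a general theory. Ma, Mahoney and Yu (2015) studied unweighted leverage sampling and mixtures of leverage and uniform probabilities. Kolossov, Montanari and Tandon (2023) proved that unbiased reweighting can be arbitrarily worse than unweighted selection, and argued that leverage should be measured relative to the selected set. The best selection is an optimal bounded design (Wynn, 1982; Sahm and Schwabe, 2001). It can be approached by convex relaxation (Wang, Yu and Singh, 2017), sequentially (Pronzato and Wang, 2021), or by the method of Yang et al. (2026).

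The closest quantitative result is that of Cohen et al. (2019, Lemma 3.5). For $n$ points with unconstrained weights, it implies that the average of $k+1$ iterates of Titterington's (1976) multiplicative algorithm is within a factor $(p^kn)^{1/(k+1)}$ of every design. Our Theorem 1 adapts their argument to bounded designs and higher moments. Li et al. (2026) prove a lower bound for that particular averaged iteration. We know of no earlier lower bound for a whole class of reweighting rules that gives the exponent, the constant, or the transition at $k=p$.

Our lower bounds borrow three general ideas: resisting oracles (Nemirovski and Yudin, 1983), instances that reveal one block of coordinates per step (Nesterov, 2004), and hardness from symmetry (Vondrák, 2013). Our $p$-step rule resembles the greedy initialization of Kumar and Yıldırım (2005).

Section 2 sets up the model and the benchmark. Section 3 states the results, Section 4 works through an example, and Section 5 concludes. All proofs are in the Supplemental Material.

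## 2 BACKGROUND AND MODEL SETUP

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $X_i\in\mathbb R^p$ and conditional density proportional to $\exp\{yx^T\beta_0-b(x^T\beta_0)\}$, where $b''>0$. Put
$$V=\sqrt{b''(X^T\beta_0)}\,X,\qquad \Phi=\mathbb E(VV^T),$$
and let $P$ be the law of $V$. Let $\mathcal P$ be the set of laws on $\mathbb R^p$ with $\Phi$ finite and positive definite. Every $P\in\mathcal P$ arises in the linear model, and in every GLM at $\beta_0=0$. Models with a forced intercept are treated in Remark 3.

The budget is $r=\rho n$ responses, with $\rho\in(0,1)$. A *design* is a measurable function $q$ with
$$0\le q\le1/\rho,\qquad \mathbb E\,q(V)\le1 .$$
Its information matrix is $M(q)=\mathbb E\{q(V)VV^T\}$. Suppose that point $i$ is measured independently with probability $\rho q(V_i)$. Selection then depends only on covariates, so under the usual conditions the unweighted maximum likelihood estimator has asymptotic variance $M(q)^{-1}/r$.

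Adaptive sampling gives no further information matrices. If any scheme measures a set $S$ of at most $r$ points, its Fisher information is $\mathbb E\sum_{i\in S}V_iV_i^T=rM(q)$, where $q(v)=r^{-1}\sum_i\mathbb P(i\in S\mid V_i=v)$ is a design. We therefore measure the *loss* of a design by
$$R(q,P)=\frac{\operatorname{tr}M(q)^{-1}}{\inf_{q'}\operatorname{tr}M(q')^{-1}},\tag{1}$$
with the infimum over all designs and $R=\infty$ if $M(q)$ is singular. This is a population quantity: $n\to\infty$ first, and limits in $\rho$ come afterwards.

WWX sample with replacement, with probabilities proportional to $w=\|L\Phi^{-1}V\|/\mathbb E\|L\Phi^{-1}V\|$. The choices $L=I$ and $L=\Phi$ give their A- and L-optimal probabilities. Let $q^{\rm OS}=w/(1+\rho w)$, which is a design. Their asymptotic variances $\Sigma^\rho_{\rm w}$ and $\Sigma^\rho_{\rm uw}$ are the cases $g=1$ and $g=w$ of
$$\{\mathbb E(gVV^T)\}^{-1}\,\mathbb E\Big(\frac{g^2}{q^{\rm OS}}VV^T\Big)\,\{\mathbb E(gVV^T)\}^{-1}.$$
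By the matrix Cauchy–Schwarz inequality, this matrix is at least $M(q^{\rm OS})^{-1}$ in the Loewner ordering $\preceq$. A lower bound on $R(q^{\rm OS},P)$ thus applies to both of their estimators.

## 3 MINIMAX THEORY FOR UNWEIGHTED ESTIMATION

### 3.1 Notation and main algorithm

Let $\mathcal G$ be the group of $p\times p$ signed permutation matrices. A *$k$-step rule* starts from $M_0=\Phi$ and forms the weight functions
$$f_j(v)=F_j(v;M_0,\dots,M_{j-1}),\qquad j=1,\dots,k,$$
where $M_j=\mathbb E\{f_j(V)VV^T\}$ for $1\le j<k$. The last function $f_k$ must be a design, and it is the output. The rule therefore uses $k$ matrices. We require that reordering the covariates or changing their signs does not affect the weights:
$$F_j(Gv;GM_0G^T,\dots,GM_{j-1}G^T)=F_j(v;M_0,\dots,M_{j-1}),\qquad G\in\mathcal G.\tag{2}$$

The $F_j$ may depend on $\rho$ and on tuning constants, provided (2) holds for each value of the constants. Our lower bounds allow these constants to be chosen with full knowledge of $P$. Our upper bounds use only normalizing constants and quantiles of the rule's own scores.

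One-step rules include $q^{\rm OS}$ for $L=I$ and $L=\Phi$, leverage sampling, their truncations and mixtures, and selection of the points of largest leverage. Multiplicative algorithms started from uniform weights are multi-step rules. Selection of coordinatewise extremes (Wang, Yang and Stufken, 2019) and point-by-point updating are outside the class.

The following rule has parameters $k\ge1$ and $a\ge1$. The default is $a=1$, for which $\kappa=p$.

> **Algorithm 1** (truncated multiplicative design)
> 1. Set $q_0\equiv1$, $\ell_0(v)=v^T\Phi^{-1}v$, $\kappa=\mathbb E\,\ell_0(V)^a$ and $q_1=\min(1/\rho,\ \ell_0^a/\kappa)$.
> 2. For $j=1,\dots,k-1$, set $\ell_j(v)=v^TM(q_j)^{-1}v$ and $q_{j+1}=\min(1/\rho,\ q_j\ell_j/p)$.
> 3. Return $\bar q=(aq_0+q_1+\dots+q_k)/(k+a)$.

**Theorem 1.** *Let $P\in\mathcal P$ satisfy $\mathbb E\|V\|^{2a}<\infty$, and let $\rho\in(0,1)$. Every design $q$ satisfies*
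$$M(q)\preceq\Big\{\big(\kappa p^{k-1}/\rho\big)^{1/(k+a)}+k+a\Big\}M(\bar q).$$
*In particular, for $a=1$ we have $R(\bar q,P)\le(p^k/\rho)^{1/(k+1)}+k+1$ on all of $\mathcal P$.*

In practice, take a simple random pilot sample with estimate $\hat\beta_{\rm p}$. Run Algorithm 1 on the empirical law of the vectors $\sqrt{b''(X_i^T\hat\beta_{\rm p})}X_i$ outside the pilot, which takes $O(knp^2)$ time. Measure these points independently with the resulting probabilities, and let $\hat\beta_{\rm uw}$ maximize their unweighted likelihood.

**Proposition 1.** *Suppose that $b''$ is bounded and continuous, $P\in\mathcal P$, $\mathbb E\|X\|^{2a}<\infty$, the pilot size is $o(n)$, and $\hat\beta_{\rm p}\to\beta_0$ in probability. For fixed $\rho$, $\sqrt r(\hat\beta_{\rm uw}-\beta_0)$ converges in distribution to $N\{0,M(\bar q)^{-1}\}$.*

### 3.2 The exact minimax loss

Let $R_k(\rho)$ be the infimum over $k$-step rules of $\sup_{P\in\mathcal P}R(f_k,P)$. For $1\le k\le p-1$, define
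$$D_{k,p}=\max\{d_1d_2\cdots d_k:\ d_1,\dots,d_k\text{ are positive integers with sum }p-1\}.$$

**Theorem 2.** *Fix $p$ and $k$.*

*(i) If $1\le k\le p-1$, then*
$$\lim_{\rho\to0}\rho^{1/(k+1)}R_k(\rho)=D_{k,p}^{1/(k+1)}.$$

*(ii) If $k\ge p$, then $R_k(\rho)\le C_p$ for all $\rho\in(0,1)$, where $C_p$ depends only on $p$.*

The upper bounds hold in the Loewner ordering, and the lower bound uses laws with $\Phi\propto I$. The theorem therefore also holds when the trace in (1) is replaced by the L-optimality criterion $\operatorname{tr}\{\Phi M(q)^{-1}\Phi\}$.

The integers $d_j$ have a direct meaning. In the worst case, the $j$th matrix sheds light on $d_j$ new directions, and one direction stays hidden to the end. The upper bound requires a modification of Algorithm 1 that stops spending its budget on directions already covered.

**Remark 1.** For $k=1$ and $p\ge2$, the minimax loss is asymptotically $\sqrt{(p-1)/\rho}$. Algorithm 1 with $a=1$ is then an equal mixture of uniform and truncated leverage sampling, and its loss is at most $\sqrt{p/\rho}+2$. It is asymptotically within a factor $\sqrt{p/(p-1)}$ of minimax.

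The probabilities used by WWX do not attain this rate. Let $V=\xi e_J$, where $e_J$ is a uniformly chosen coordinate vector. Independently, let $\xi$ equal $\rho^{-1/3}$ with probability $\rho$ and $1$ otherwise. For both $L=I$ and $L=\Phi$ we have $q^{\rm OS}\le\xi$, so $M(q^{\rm OS})\preceq2I/p$. Measuring only the large points gives $\rho^{-2/3}I/p$. Their loss is thus at least $\rho^{-2/3}/2$.

**Remark 2.** The lower bound is unchanged if each step after the first computes any number of matrices from weights satisfying (2). It is the number of successive steps that matters.

### 3.3 A fixed covariate distribution

The worst law in Theorem 2 changes with $\rho$. The next result uses one law for all sampling fractions.

**Theorem 3.** *Let $1\le k\le p-1$ and $a\ge1$. There are a law $P\in\mathcal P$ with $\mathbb E\|V\|^{2a}<\infty$ and a constant $c>0$ with the following property. The output $q$ of every $k$-step rule satisfies $\operatorname{tr}M(q)^{-1}\ge1$ for all $\rho$, and*
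$$R(q,P)\ge c\,\{\rho\log^2(1/\rho)\}^{-1/(k+a)}\qquad\text{for all sufficiently small }\rho .$$

On this law, no $k$-step rule improves on uniform sampling by more than a constant factor, while the best design improves on it polynomially. By Theorem 1, the exponent is exact, so one more matrix is worth two more moments. Under the fourth-moment assumption of WWX, the best one-step guarantee is $\rho^{-1/3}$, up to the logarithm.

**Remark 3.** Suppose the model has an intercept and $p$ slopes, the loss refers to the slopes, and $\mathcal G$ acts on the slopes. The lower bounds in Theorems 2(i) and 3 then hold as stated. Indeed, after a constant coordinate is prepended to our examples, sign symmetry keeps every matrix in the proofs diagonal. The upper bounds hold with $p+1$ in place of $p$.

### 3.4 Rules without symmetry

The preceding lower bounds use (2). It can be dropped if the matrices carry a small error.

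Fix $\eta\in(0,1)$. An *$\eta$-approximate $k$-step rule* starts from $f_0\equiv1$. For $j=0,\dots,k-1$, it receives some matrix $\hat M_j$ with
$$\hat M_j\preceq\mathbb E\{f_j(V)VV^T\}\preceq(1+\eta)\hat M_j.\tag{3}$$
It then chooses a nonnegative, locally bounded, measurable function $f_{j+1}$. This choice may be any deterministic function of $\rho,\eta,\hat M_0,\dots,\hat M_j$. The output is a design $\psi(f_k)$, where $\psi$ is nondecreasing and may depend on $P$. Normalizing, truncating or thresholding the final score is thus allowed.

**Theorem 4.** *Let $1\le k\le p-1$. There is $c=c(p,\eta)>0$ such that, for every $\rho$ and every $\eta$-approximate $k$-step rule, some compactly supported $P\in\mathcal P$ and some matrices satisfying (3) make the loss at least $c\rho^{-1/(k+1)}$. Conversely, one such rule has loss at most $(1+\eta)(p^k/\rho)^{1/(k+1)}+k+1$ for all $P\in\mathcal P$ and all matrices satisfying (3).*

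## 4 NUMERICAL ILLUSTRATION

The numbers below are exact calculations, not simulations. They show the lower bound construction for $p=3$ and $k=2$. Signs are independent and uniform.

| Type | Value of $V$ | Probability $\times\,990102$ |
|---|---|---|
| 0 | $(0,\pm1,\pm1)$ | 980101 |
| 1 | $(\pm10,0,\pm1)$ | 9900 |
| 2 | $(\pm1,\pm10,0)$ | 100 |
| 3 | $(\pm1,0,\pm10)$ | 1 |

Only type 3 is highly informative about the third coefficient. Since $\Phi=(990101/990102)I$, the weight $f_1$ takes one value on types 1, 2 and 3. Together these types have a second moment matrix proportional to $\operatorname{diag}(990101,10000,10000)$. Hence $M_1$ cannot distinguish the second coordinate from the third, and the design must treat types 2 and 3 alike. Its information about the third coefficient is then at most $1$.

At $\rho=3/990102$, spending a third of the budget on each of types 1, 2 and 3 gives total variance $3/102+3/100+3/101<0.09$. Every two-step rule therefore has loss above $11$.

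## 5 CONCLUSION

For symmetric rules and $k<p$, we found the exact asymptotic minimax loss of unweighted estimation when the probabilities are built from $k$ information matrices. We also showed that the loss becomes bounded exactly at $k=p$. With one matrix, a mixture of uniform and leverage sampling attains the optimal rate.

These bounds concern the information from which the probabilities are built, not running time, and they assume a correct model. We have not proved a lower bound for rules that have exact matrices and no symmetry, or for rules that break symmetry by randomization. In particular, we do not settle the oracle question of Li et al. (2026), where a query returns all $n$ leverage scores. The best constant $C_p$ is also open.

---

# Supplemental Material

## A Proofs and technical details

We use three elementary facts.

- For $N\succ0$, we have $v^TN^{-1}v\ge(u^Tv)^2/(u^TNu)$.
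- If $\nu$ is a probability measure with $\nu\le P/\rho$, then $d\nu/dP$ is a design with information $\int vv^Td\nu$.
- For a design $q$, a random variable $Z$, an event $\mathcal E$ and $\sigma\ge1$, Hölder's inequality and the constraints on $q$ give
$$\mathbb E(qZ^2;\mathcal E)\le\{\mathbb E(q|Z|^{2\sigma};\mathcal E)\}^{1/\sigma}\le\{\mathbb E(|Z|^{2\sigma};\mathcal E)/\rho\}^{1/\sigma}.\tag{A.1}$$

### A.1 Proofs of the upper bounds

#### A.1.1 Proof of Theorem 1

Each $q_j$ is positive away from the origin, so $M(q_j)\succ0$. Since $\mathbb E(q_j\ell_j)=p$, each $q_j$ is a design, and so is $\bar q$.

Fix $u\ne0$. Put $Z=u^TV$, $s_j=u^TM(q_j)u$ and $\bar s=u^TM(\bar q)u$. Let $\mathcal E$ be the event that $q_j(V)=1/\rho$ for some $j\le k$. On $\mathcal E$ we have $q\le(k+a)\bar q$, so $\mathbb E(qZ^2;\mathcal E)\le(k+a)\bar s$.

Off $\mathcal E$ no truncation occurs, and
$$q_k=\frac{\ell_0^a\ell_1\cdots\ell_{k-1}}{\kappa p^{k-1}}\ge\frac{|Z|^{2(k+a-1)}}{\kappa p^{k-1}s_0^as_1\cdots s_{k-1}}.$$
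Multiply by $Z^2$ and take expectations. The weighted inequality of arithmetic and geometric means gives
$$\mathbb E(|Z|^{2(k+a)};\mathcal E^c)\le\kappa p^{k-1}s_0^as_1\cdots s_k\le\kappa p^{k-1}\bar s^{\,k+a}.$$
Now apply (A.1) with $\sigma=k+a$, and add the bounds on $\mathcal E$ and $\mathcal E^c$. ∎

#### A.1.2 Proof of Proposition 1

The pilot is independent of the other points, and sums below run over those points. The value $q_j(V)$ is bounded by $1/\rho$. It is continuous in $X$ and in the parameter $(\beta_0,\kappa,M_0,\dots,M_{j-1})$.

Apply the uniform law of large numbers near the true parameter, with envelope a multiple of $1+\|X\|^{2a}$. By induction on $j$, all plug-in parameters are consistent. If $\hat q_i$ is the plug-in design at point $i$, the same law gives $n^{-1}\sum_i|\hat q_i-\bar q(V_i)|\,\|X_i\|^2=o_p(1)$.

Using common uniform variables, couple the selection indicators $\hat\delta_i$ with indicators $\delta_i$ of probability $\rho\bar q(V_i)$. Then $\sum_i|\hat\delta_i-\delta_i|\,\|X_i\|^2=o_p(n)$. Given the pilot, covariates and uniform variables, the two score vectors at $\beta_0$ differ by a term with mean zero and variance $o_p(n)$. The two Hessians differ by $o_p(n)$ uniformly in $\beta$, because $b''$ is bounded.

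The terms selected by $\delta_i$ are i.i.d. Hence the log-likelihood ratio at $\beta_0+h/\sqrt r$ equals $h^TU_n-h^TM(\bar q)h/2+o_p(1)$, with $U_n$ asymptotically $N\{0,M(\bar q)\}$. It is concave in $h$, so its maximizer is $M(\bar q)^{-1}U_n+o_p(1)$ by the Basic Corollary of Hjort and Pollard (2011). ∎

#### A.1.3 Proof of the upper bound in Theorem 2(i)

**The rule.** Fix $\epsilon\in(0,1)$ and put $t=\log(1/\rho)$, with $\rho$ small enough that $t>1$. Start from $q_0\equiv1$. For $0\le j\le k$, write
$$M_j=M(q_j),\qquad N_j=M_j+\epsilon\sum_{i<j}M_i,\qquad\ell_j(v)=v^TN_j^{-1}v.$$
For $0\le j<k$, define
$$A_j=\{v:\ \ell_0(v)\ge t,\ \ \ell_j(v)\ge\epsilon^{k+1}\ell_0(v),\ \ q_j(v)\le1/(\rho t)\}.$$
Let $\chi_j$ equal $1$ on $A_j$ and $\epsilon$ elsewhere, and set
$$c_j=\mathbb E(q_j\chi_j\ell_j)\in(0,p],\qquad q_{j+1}=\min(1/\rho,\ q_j\chi_j\ell_j/c_j).$$
The output is $\bar q=(q_0+\dots+q_k)/(k+1)$. It uses only the matrices $M_0,\dots,M_{k-1}$. The weights are invariant under all invertible linear maps of $V$, so this is a $k$-step rule.

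**Step 1: a bound in each direction.** Fix $u\neq0$ and a design $q$. Put $Z=u^TV$, $s_j=u^TM_ju$ and $s=s_0+\dots+s_k$. Note that $u^TN_ju\le\min(s,\ s_j+\epsilon s)$.

On $\{\ell_0<t\}$ we have $Z^2\le ts$. On $\{\max_{j\le k}q_j>1/(\rho t)\}$ we have $q\le t\sum_jq_j$. Each of these events contributes at most $ts$ to $\mathbb E(qZ^2)$. Let $\mathcal E$ be the complement of their union.

On $\mathcal E$ there is no truncation, so $q_k=\prod_{j<k}\chi_j\ell_j/c_j$. We claim that on $\mathcal E$
$$\ell_0\prod_{j<k}\chi_j\ge\frac{Z^2}{s_0+\epsilon s}.$$
This is clear if $V$ lies in every $A_j$. Otherwise, the middle condition defining some $A_j$ fails, and $\ell_0>\epsilon^{-k-1}\ell_j\ge\epsilon^{-k-1}Z^2/s$. The claim follows because $\prod_{j<k}\chi_j\ge\epsilon^k$.

For $1\le j<k$ we use $\ell_j\ge Z^2/(s_j+\epsilon s)$. Together with $\mathbb E(q_kZ^2)=s_k$, these bounds give
$$\mathbb E(Z^{2k+2};\mathcal E)\le c_0\cdots c_{k-1}\prod_{j=0}^k(s_j+\epsilon s).$$
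By (A.1) and $s=(k+1)u^TM(\bar q)u$,
$$u^TM(q)u\le\big\{2(k+1)t+\gamma\rho^{-1/(k+1)}\big\}\,u^TM(\bar q)u,\tag{A.2}$$
where
$$\gamma=(k+1)\Big\{c_0\cdots c_{k-1}\prod_{j=0}^k(s_j/s+\epsilon)\Big\}^{1/(k+1)}.$$

**Step 2: counting dimensions.** Keep $\epsilon$ fixed, and take any sequence of triples $(\rho,P,u)$ with $\rho\to0$. By linear invariance, assume $M_0=I$. For $j<k$ let $B_j=\mathbb E(q_jVV^T;A_j)$. Then $0\preceq B_j\preceq N_j$, and
$$c_j\le\operatorname{tr}(N_j^{-1}B_j)+\epsilon p,\qquad\operatorname{tr}B_j=\mathbb E(q_j\ell_0;A_j)\le\epsilon^{-k-1}p,\qquad N_j^{-1}\preceq\epsilon^{-1}I.$$
The last bound also holds for $j=k$. Pass to a subsequence along which $N_j^{-1}\to H_j$, $B_j\to\bar B_j$, and all $c_j$ and $s_j/s$ converge.

On $A_i$ we have $q_{i+1}\ge\tau q_i$, where $\tau=\epsilon^{k+1}t/p\to\infty$. Thus, for $i<j\le k$,
$$N_j\succeq\epsilon M_{i+1}\succeq\epsilon\tau B_i .$$
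It follows that $\operatorname{tr}(N_j^{-1}B_i)\le p/(\epsilon\tau)\to0$, and so $H_j\bar B_i=0$.

Let $W_j$ be the sum of the ranges of $\bar B_0,\dots,\bar B_j$, with $W_{-1}=\{0\}$. Put $e_j=\dim W_j-\dim W_{j-1}$. Since $H_j$ vanishes on $W_{j-1}$, the matrix $H_j\bar B_j$ has rank at most $e_j$. Its eigenvalues lie in $[0,1]$, as do those of $N_j^{-1}B_j$. Therefore
$$\lim c_j\le e_j+\epsilon p .$$

There are two cases. In both, $C$ denotes a constant that depends only on $p$ and $k$.

- If $e_0+\dots+e_{k-1}\le p-1$, then $e_0\cdots e_{k-1}\le D_{k,p}$. The inequality of arithmetic and geometric means gives $\lim\gamma\le\{1+(k+1)\epsilon\}(D_{k,p}+C\epsilon)^{1/(k+1)}$.
- Otherwise $W_{k-1}=\mathbb R^p$, so $H_k=0$. Then $s_0/s\le\|u\|^2/(u^TN_ku)\to0$, and $\lim\gamma\le C\epsilon^{1/(k+1)}$.

The sequence was arbitrary, so the larger of these two numbers bounds $\limsup_{\rho\to0}\sup_{P,u}\gamma$. Since $t\rho^{1/(k+1)}\to0$, (A.2) gives the same bound for $\limsup_{\rho\to0}\rho^{1/(k+1)}R_k(\rho)$. Now let $\epsilon\to0$. ∎

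#### A.1.4 Proof of Theorem 2(ii)

It suffices to take $k=p$. Let $q_0\equiv1$ and $S_j=M(q_0)+\dots+M(q_j)$. For $0\le j<p$, let $q_{j+1}$ spend the whole budget on the largest values of $v^TS_j^{-1}v$, taking a constant value on ties. This design maximizes $\operatorname{tr}\{S_j^{-1}M(q)\}$ over all designs $q$. Output the average of $q_0,\dots,q_p$, whose information is $S_p/(p+1)$. This is a linearly invariant $p$-step rule.

Suppose that no constant $C$ satisfies $M(q)\preceq CS_p$ for all $(\rho,P,q)$. Take a sequence of counterexamples, in coordinates where $S_p+M(q)=I$. Then $\lambda_{\min}(S_p)\to0$, so $\operatorname{tr}S_j^{-1}\to\infty$ for every $j\le p$. Along a subsequence,
$$S_j\to\bar S_j,\qquad S_j^{-1}/\operatorname{tr}S_j^{-1}\to H_j,\qquad H_j\bar S_j=0 .$$

The identity matrix is a sum of $p+2$ information matrices of designs. The choice of $q_{j+1}$ therefore gives, for $j<p$,
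$$\operatorname{tr}S_j^{-1}\le(p+2)\operatorname{tr}\{S_j^{-1}M(q_{j+1})\}.$$
Hence $\operatorname{tr}(H_j\bar S_{j+1})\ge1/(p+2)$. Since $H_j\bar S_j=0$ and $\bar S_{j+1}\succeq\bar S_j$, the rank of $\bar S_{j+1}$ exceeds that of $\bar S_j$. So $\bar S_p$ has rank $p$, which contradicts $\lambda_{\min}(S_p)\to0$. ∎

### A.2 Proofs of the lower bounds for symmetric rules

#### A.2.1 The construction

Choose positive integers $d_1\ge\dots\ge d_k$ with sum $p-1$ and product $D=D_{k,p}$. Put $d_{k+1}=1$ and $d_{k+2}=0$. Split the coordinates into blocks $J_1,\dots,J_{k+1}$ of sizes $d_1,\dots,d_{k+1}$, with $J_{k+1}=\{p\}$. Write $I_j=J_j\cup\dots\cup J_{k+1}$.

Let $\mathcal G_j$ consist of the signed permutations that preserve each of $J_1,\dots,J_{j-1},I_j$. Call a matrix *$j$-flat* if it is diagonal and its diagonal is constant on each of these sets. Such a matrix is invariant under conjugation by $\mathcal G_j$. A $j$-flat matrix is $(j+1)$-flat, and a $1$-flat matrix is a multiple of $I$.

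Fix a large $K$. A vector has *type* $i\in\{0,\dots,k+1\}$ if:

- each block $J_l$ with $1\le l<i$ contains exactly $d_{l+1}-d_{l+2}$ zeros;
- when $i\ge1$, the block $J_i$ contains exactly one entry $\pm\sqrt K$;
- when $i\le k$, the block $J_{i+1}$ is entirely zero;
- all other entries are $\pm1$.

The first condition can be met because $0\le d_{l+1}-d_{l+2}\le d_l$. Each type is a single $\mathcal G_{k+1}$-orbit. Let $\nu_i^K$ be the uniform law on type $i$, and $\Sigma_i$ its second moment matrix. Every $\Sigma_i$ is $(k+1)$-flat, and for $i\ge1$ its diagonal is at least $K/p$ on $J_i$. Two further properties are needed.

**(P1)** For $1\le j\le k$, all vectors of types $j,\dots,k+1$ lie in one $\mathcal G_j$-orbit.

Indeed, they have the same number of zeros in each $J_l$ with $l<j$. Within $I_j$, a vector of type $i\ge j$ has one entry $\pm\sqrt K$. Its number of zeros there is $\sum_{l=j}^{i-1}(d_{l+1}-d_{l+2})+d_{i+1}=d_{j+1}$, which does not depend on $i$.

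**(P2)** For $i\le k-1$, the diagonal of $\Sigma_i$ is $0$ on $J_{i+1}$ and $1$ on $I_{i+2}$. In particular, $\Sigma_i$ is $(i+2)$-flat.

We now assign masses $\mu_i$ so that each $T_j=\sum_{i\ge j}\mu_i\Sigma_i$, $0\le j\le k$, is $(j+1)$-flat. Take $\mu_k=1$ and $\mu_{k+1}=\alpha\in\{0,1/K\}$. Then $T_k$ is $(k+1)$-flat.

Suppose $T_{j+1}$ is $(j+2)$-flat, with diagonal value $x$ on $J_{j+1}$ and $y$ on $I_{j+2}$. Set $\mu_j=x-y$. By (P2), $T_j$ has the value $x$ on all of $I_{j+1}$, so it is $(j+1)$-flat.

As $K\to\infty$, downward induction on $j$ gives
$$x=\mu_{j+1}\{K/d_{j+1}+O(1)\},\qquad y=\sum_{i=j+1}^{k-1}\mu_i+\alpha K=O(\mu_{j+1}).$$
Thus $\mu_j=\mu_{j+1}\{K/d_{j+1}+O(1)\}$. For $K\ge K_0(p)$ we have $\mu_0\ge\dots\ge\mu_k=1$. The measure
$$Q_{K,\alpha}=\sum_{i=0}^{k+1}\mu_i\nu_i^K$$
has total mass $\{1+o(1)\}K^k/D$, and its types $i\ge1$ have mass $O(K^{k-1})$.

**Lemma A.1.** *Let $P\in\mathcal P$ be a finite or countable positive combination of measures $Q_{K,\alpha}$ with $K\ge K_0(p)$. Then $\Phi\propto I$, and for every $\rho$ the output $q$ of every $k$-step rule satisfies $\operatorname{tr}M(q)^{-1}\ge1$.*

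*Proof.* We show by induction that $M_j$ is $(j+1)$-flat for $0\le j<k$. The matrix $M_0$ is a combination of matrices $T_0$, so it is $1$-flat.

Let $1\le j\le k$, and suppose that $M_0,\dots,M_{j-1}$ are $j$-flat. By (2), $f_j$ is $\mathcal G_j$-invariant. Within each component $Q_{K,\alpha}$, it is therefore constant on each type. By (P1), it takes a common value on the types $j,\dots,k+1$. The component's contribution to $\mathbb E(f_jVV^T)$ is thus a linear combination of $\Sigma_0,\dots,\Sigma_{j-1}$ and $T_j$. All of these are $(j+1)$-flat, which completes the induction. The argument applies to any number of weight functions at step $j$, as claimed in Remark 2.

Taking $j=k$, the design $q=f_k$ has a common value on types $k$ and $k+1$ of each component. The value of $v_p^2$ is $1$ on types $0,\dots,k-1$, is $0$ on type $k$, and is $K$ on type $k+1$. Its average over the last two types is $\alpha K/(1+\alpha)\le1$. Hence $M(q)_{pp}\le\mathbb E\,q\le1$, and $\operatorname{tr}M(q)^{-1}\ge1/M(q)_{pp}\ge1$. ∎

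#### A.2.2 Proof of the lower bound in Theorem 2(i)

Let $K=(D/\rho)^{1/(k+1)}$ and $K'=K\log K$. Put
$$P=z^{-1}\big(K\,Q_{K,1/K}+Q_{K',0}\big),$$
where $z$ is the normalizing constant. Since $K'^k=o(K^{k+1})$, we have $z\rho\to1$ as $\rho\to0$. The second component makes the first $p-1$ coefficients cheap to estimate.

Each of the laws $\nu_{k+1}^K,\nu_1^{K'},\dots,\nu_k^{K'}$ has coefficient at least $1/z$ in $P$. Fix $\delta\in(0,1)$. For small $\rho$, it follows that
$$\nu=(1-\delta)\nu_{k+1}^K+\frac\delta k\sum_{i=1}^k\nu_i^{K'}\le P/\rho .$$
The corresponding design $q'$ has a diagonal information matrix. Its last diagonal entry is at least $(1-\delta)K$, and the others are at least $\delta K'/(kp)$. Therefore
$$\operatorname{tr}M(q')^{-1}\le\frac1{(1-\delta)K}+\frac{kp^2}{\delta K\log K}.$$
By Lemma A.1, every $k$-step rule has loss at least $\{1-\delta-o(1)\}K$ at $P$. Let $\delta\to0$. ∎

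#### A.2.3 Proof of Theorem 3

Choose an integer $m_0\ge1$ with $2^{m_0}\ge K_0(p)$, and let
$$P=z^{-1}\sum_{m\ge m_0}m^{-2}\,2^{-m(k+a-1)}\,Q_{2^m,\,2^{-m}} .$$
Type $0$ has bounded norm, and the other types have squared norm at most $K+p$. Hence
$$\int(1+\|v\|^{2a})\,dQ_{K,1/K}=O(K^k+K^{k-1}K^a)=O(K^{k+a-1}).$$
So the normalizing constant $z$ and the moment $\mathbb E\|V\|^{2a}$ are finite. Lemma A.1 gives $\operatorname{tr}M(q)^{-1}\ge1$.

In component $m$, every type has probability at least $z^{-1}m^{-2}2^{-m(k+a)}$. For small $\rho$, take the largest $m$ for which this number is at least $\rho$. Then $m=O\{\log(1/\rho)\}$, and maximality gives
$$2^m\ge c'\{\rho\log^2(1/\rho)\}^{-1/(k+a)}$$
for a constant $c'>0$. The equal mixture of types $1,\dots,k+1$ of that component is at most $P/\rho$. Its information is at least $2^mI/\{p(k+1)\}$. The loss of every $k$-step rule is therefore at least $2^m/\{p^2(k+1)\}$. ∎

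### A.3 Proof of Theorem 4

**Upper bound.** Run Algorithm 1 with $a=1$, $\kappa=p$, and $M(q_j)$ replaced by $(1+\eta)\hat M_j$ for $0\le j<k$. By (3), $\mathbb E(q_j\ell_j)\le p$ and $\ell_j\ge Z^2/\{(1+\eta)s_j\}$. The proof of Theorem 1 goes through with an extra factor $(1+\eta)^{k/(k+1)}$ in the first term.

**Lower bound.** Put $\lambda=2^{-2k-5}/p$. We first record a geometric fact.

**(F)** The uniform law on a set filling at least a fraction $2^{-k}$ of an axis-parallel cube of side $h$ has second moment matrix at least $\lambda h^2I$.

To see this, note that a unit vector $u$ has a coordinate of size at least $p^{-1/2}$. The slab $|u^Tv|\le2^{-k-2}hp^{-1/2}$ therefore fills at most a fraction $2^{-k-1}$ of the cube. At least half of the set lies outside the slab, which gives (F).

For a positive integer $h$, let
$$\theta=\frac{\eta\lambda}{2ph^2}\le\frac12,\qquad\mu_j=\frac{\theta^j}{1+\theta+\dots+\theta^{k+1}},\quad0\le j\le k+1 .$$
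The loss is always at least $1$, so we may assume that $\rho$ is small. Choose the largest $h$ with $\theta^{k+1}\ge2\rho$. Then $\mu_{k+1}\ge\rho$ and $h^2\ge c'(p,\eta)\rho^{-1/(k+1)}$.

We build $P=\sum_j\mu_j\nu_j$ while answering the rule, with $\nu_j$ uniform on a set $\Delta_j$. Partition $C_0=[0,h]^p$ into unit cubes. Set $\Delta_0=[0,1]^p$ and $t_0=1$.

When the rule chooses $f_j$, for $1\le j\le k$, split $C_{j-1}$ at a median $t_j$ of $f_j$. This gives sets $U_j$ and $C_j$ of equal volume, with
$$f_j\ge t_j\ \text{ on }U_j,\qquad f_j\le t_j\ \text{ on }C_j .$$
The set $U_j$ fills a fraction $2^{-j}$ of $C_0$, so it fills at least that fraction of some unit cube. Let $\Delta_j$ be its intersection with that cube. At the end, put $\Delta_{k+1}=C_k$.

For $0\le j<k$, our answer to $f_j$ is
$$\hat M_j=\sum_{i\le j}\mu_i\int f_j(v)vv^Td\nu_i .$$
It involves only sets that have already been chosen. By (F), $\hat M_j\succeq\mu_jt_j\lambda I$. All later sets lie in $C_j$, and their total mass is at most $2\theta\mu_j$. Hence
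$$0\preceq\mathbb E(f_jVV^T)-\hat M_j\preceq2\theta\mu_jt_j\,ph^2I=\eta\mu_jt_j\lambda I\preceq\eta\hat M_j,$$
so every answer satisfies (3).

Since $k<p$, there is a unit vector $u$ orthogonal to one corner of each of the $k$ cubes used for $\Delta_1,\dots,\Delta_k$. Then $(u^Tv)^2\le p$ on $\Delta_0\cup\dots\cup\Delta_k$.

The output $q=\psi(f_k)$ is at least $\psi(t_k)$ on $\Delta_k$, so the budget forces $\psi(t_k)\le1/\mu_k$. On $\Delta_{k+1}$ it is at most $\psi(t_k)$. Therefore
$$u^TM(q)u\le p+\frac{\mu_{k+1}}{\mu_k}\,ph^2\le p+1,$$
and $\operatorname{tr}M(q)^{-1}\ge1/(p+1)$.

On the other hand, $\nu_{k+1}\le P/\rho$, and by (F) this design has information at least $\lambda h^2I$. The loss is thus at least $\lambda h^2/\{p(p+1)\}$, which is at least $c\rho^{-1/(k+1)}$. ∎

## References

Ai, M., Yu, J., Zhang, H. and Wang, H. (2021). Optimal subsampling algorithms for big data regressions. *Statistica Sinica* 31, 749–772.

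Cohen, M. B., Cousins, B., Lee, Y. T. and Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid. *COLT*. arXiv:1905.11580.

Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Imberg, H., Axelson-Fisk, M. and Jonasson, J. (2023). Optimal subsampling designs. arXiv:2304.03019.

Kolossov, G., Montanari, A. and Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.

Kumar, P. and Yıldırım, E. A. (2005). Minimum-volume enclosing ellipsoids and core sets. *Journal of Optimization Theory and Applications* 126, 1–21.

Li, X., Yu, J., Jiang, J., Gao, J. and Han, A. (2026). Beyond averaging in John ellipsoid approximation: high-accuracy algorithms in the leverage-score model. arXiv:2606.20082.

Ma, P., Mahoney, M. W. and Yu, B. (2015). A statistical perspective on algorithmic leveraging. *Journal of Machine Learning Research* 16, 861–911.

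Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Pronzato, L. and Wang, H. (2021). Sequential online subsampling for thinning experimental designs. *Journal of Statistical Planning and Inference* 212, 169–193.

Sahm, M. and Schwabe, R. (2001). A note on optimal bounded designs. In *Optimum Design 2000*. Kluwer.

Titterington, D. M. (1976). Algorithms for computing D-optimal designs on a finite design space. In *Proceedings of the 1976 Conference on Information Science and Systems*.

Vondrák, J. (2013). Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42, 265–304.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association* 114, 393–405.

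Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* 113, 829–844.

Wang, J., Wang, H. and Xiong, S. (2022). Unweighted estimation based on optimal sample under measurement constraints. arXiv:2210.04079.

Wang, Y., Yu, A. W. and Singh, A. (2017). On computationally tractable selection of experiments in measurement-constrained regression models. arXiv:1601.02068.

Wynn, H. P. (1982). Optimum submeasures with applications to finite population sampling. In *Statistical Decision Theory and Related Topics III*. Academic Press.

Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.

Zhang, T., Ning, Y. and Ruppert, D. (2021). Optimal sampling for generalized linear models under measurement constraints. *Journal of Computational and Graphical Statistics* 30, 106–114.
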